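# Distributed MPC for Coordinated Path-Following: Exactly When It Converges for Every Fleet

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when the distributed model predictive control (MPC) scheme for UAV time coordination studied by Poghosyan et al. converges globally with its rate and acceleration limits in force. Call a design *universally convergent* if it coordinates every fleet, with arbitrary vehicle-dependent limits, on every fixed connected undirected network and from every admissible initial state. We prove that the scheme is universally convergent if and only if its horizon is $K=1$ and its time step and weights satisfy $w_1h^2\le 2w_2$. For every $K\ge2$, every time step and all positive weights, we construct a large heterogeneous fleet that oscillates forever without any disturbance. Computing an exact Nash equilibrium at each step does not prevent this.

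The failure is caused by planned moves that are never executed. If only the first move is optimized, the scheme becomes universally convergent for every prediction horizon $K\ge2$, with exponential convergence under exponentially decaying path-following errors. On time-varying networks, no design in this family works for all fleets. The single-move scheme, however, converges on all uniformly jointly rooted directed networks once its horizon exceeds an explicit bound given by the braking time and the weights.

## I. Introduction

Time-critical cooperative path-following reduces the coordination of a fleet to agreement on one scalar per vehicle, its virtual time [1]. Aramyan et al. [2] formulated this agreement problem as a game and implemented it by distributed MPC (DMPC). The main attraction of this approach is that vehicle limits enter the local problems as constraints. One therefore wants a convergence guarantee that holds while these constraints are active.

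Poghosyan et al. [3] gave the first analysis of the discrete-time scheme. They proved exponential convergence for horizon $K=1$, a fixed connected undirected network, a small time step, and data so small that the constraints play no role. Their simulations converge faster with longer horizons, and they leave open the cases of $K>1$ and of time-varying networks.

Other convergence results rely on additional ingredients. The consensus schemes of Ferrari-Trecate et al. [4] and Noroozi [5] are built to enforce a geometric contraction. Wang et al. [6] track a separate reference model and obtain ultimate boundedness. For receding-horizon games, stability has been obtained for unconstrained linear-quadratic problems [7] or through a stabilizing filter [8]. For MPC without terminal conditions, the usual guarantee requires a sufficiently long horizon, whose length depends on the plant [9]. None of these results decides whether the scheme of [3] converges globally.

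We answer this question for guarantees that depend only on the design parameters. The scheme of [3] coordinates every fleet on every fixed connected undirected network exactly when $K=1$ and $w_1h^2\le2w_2$ (Theorem 3). The main step is a construction showing that **every** horizon $K\ge2$ fails, whatever the time step and the weights (Theorem 2). It also applies to exact Nash play, which here coincides with a centralized MPC. The example is large and heterogeneous, and it does not contradict the local theorem of [3].

The mechanism is as follows. A vehicle at its rate limit may announce that it will slow down later, and postpone doing so at every step. Its plan then responds to its neighbors although its motion does not. Two vehicles with different responses transmit influence unequally in the two directions of an undirected link. We use this asymmetry to sustain oscillations of other vehicles. These oscillations push the whole fleet forward, which keeps the first vehicles at their rate limit.

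This suggests a repair: keep the prediction horizon, but optimize only the first move. For all $K\ge2$, all weights and all time steps, the resulting scheme converges globally and exponentially on fixed connected undirected networks (Theorem 1). For switching networks, four identical vehicles with a long braking time defeat any given design (Theorem 4), whereas the repaired scheme converges when its horizon is long enough (Theorem 5).

Several tools have earlier origins. Parabolic periodic orbits and energy arguments for saturated double integrators under linear protocols appear in the work of Yang et al. [10], [11]. Lemma 1 and our Popov-type energy are in that spirit. The construction in Theorem 2 borrows two physical ideas: flutter under circulatory forces [12] and rectification by harmonic mixing [13]. A control horizon shorter than the prediction horizon is classical [14]. The reduction to stochastic matrices in Theorem 5 follows the approach of Lin, Ren and Gao [15].

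## II. Preliminaries

### A. Virtual Time

Each of $N\ge2$ UAVs tracks the point $x_{d,i}(\gamma_i(t))$ of a preplanned trajectory, where $\gamma_i$ is its virtual time. Set $\delta_i(t)=\gamma_i(t)-t$. The vehicle's capabilities give the limits

$$\dot\delta_{i,\min}\le\dot\delta_i\le\dot\delta_{i,\max},\qquad |\ddot\delta_i|\le\ddot\gamma_{i,\max},$$

where all bounds are finite, $\dot\delta_{i,\min}<0<\dot\delta_{i,\max}$ and $\ddot\gamma_{i,\max}>0$. A *fleet* is a choice of $N$ and of these limits. An initial state is *admissible* if it satisfies the rate limits. The *braking time* of a fleet is

$$T_b=\max_i\frac{\max\{-\dot\delta_{i,\min},\dot\delta_{i,\max}\}}{\ddot\gamma_{i,\max}}.$$

### B. Time-Coordination

A fleet *coordinates* if, along the sampling times $t_k=kh$,

$$\delta_i-\delta_j\to0,\qquad\dot\delta_i\to0\qquad\text{for all }i,j.$$

It coordinates *exponentially* if these quantities are bounded by $C\lambda^k$ with $\lambda<1$. The constants may depend on all the data, including the initial state. As in the analysis of [3], time runs over all $k\ge0$.

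## III. Main Approach

The local cost in [3] has positive weights $w_1,w_2,w_3$ on disagreement, pace deviation and acceleration. We use the normalized quantities

$$x=\delta,\quad v=h\dot\delta,\quad u=h^2\ddot\delta,\qquad \omega_2=\frac{w_2}{w_1h^2},\quad\omega_3=\frac{w_3}{w_1h^4},$$

and write the normalized limits as $v_i^-\le v\le v_i^+$ and $|u|\le a_i$.

A plan starting at $(x_0,v_0)$ obeys $x_{\tau+1}=x_\tau+v_\tau+u_\tau/2$ and $v_{\tau+1}=v_\tau+u_\tau$. Thus $\mathbf x=(x_1,\dots,x_K)^T$ is

$$\mathbf x=x_0\mathbf 1+v_0\mathbf t+\sum_{\sigma=0}^{K-1}u_\sigma\mathbf z^\sigma,\qquad \mathbf t=(1,\dots,K)^T,\quad z^\sigma_\tau=\max\{\tau-\sigma-\tfrac12,0\}.$$

Fix a control horizon $K_c\in\{1,\dots,K\}$ and a lag $\ell\in\{0,1\}$.

**Problem 1.** At step $k\ge1$, UAV $i$ starts from $x^k_{i,0}=x^{k-1}_{i,1}-\alpha_i^k$ and $v^k_{i,0}=v^{k-1}_{i,1}$, and minimizes

$$\frac12|\mathbf x-\mathbf r_i^k|^2+\frac{\omega_2}2\sum_{\tau=1}^Kv_\tau^2+\frac{\omega_3}2\sum_{\sigma=0}^{K-1}u_\sigma^2,\qquad \mathbf r_i^k=\frac1{|\mathcal N_{i,k}|}\sum_{j\in\mathcal N_{i,k}}\mathbf x_j^{k-\ell},$$

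subject to its rate and acceleration limits and to $u_\sigma=0$ for $\sigma\ge K_c$.

Here $\mathcal N_{i,k}$ is the neighbor set and $\alpha_i^k$ is the path-following correction. The plans at $k=0$ propagate the initial state with zero input. Zero input is always feasible, so the scheme is well defined. A *design* is a choice of $(K,K_c,\ell,h,w_1,w_2,w_3)$.

The mean squared distance to the neighbors' plans differs from $|\mathbf x-\mathbf r_i^k|^2$ by a constant. Hence **the algorithm of [3] is the case $K_c=K$, $\ell=1$.**

For $\ell=0$, the plans at each step form a Nash equilibrium. On an undirected graph this equilibrium exists and is unique. Indeed, it is the constrained minimizer of the strictly convex potential obtained by adding $\frac12\sum_{\text{edges}}|\mathbf x_i-\mathbf x_j|^2$ to the degree-weighted pace and acceleration costs.

The derivative of the local cost with respect to $u_\sigma$ is

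$$g_\sigma=\mathbf z^\sigma\cdot(\mathbf x-\mathbf r)+\omega_2\sum_{\tau>\sigma}v_\tau+\omega_3u_\sigma.\tag{1}$$

If no rate limit is active at the optimum and $g_0\ne0$, then

$$u_0=-a_i\operatorname{sign}g_0.\tag{2}$$

We use the constants

$$\mathbf m=\mathbf z^0,\qquad M=\mathbf m\cdot\mathbf 1=\frac{K^2}2,\qquad\theta=\frac{|\mathbf m|^2}M=\frac{4K^2-1}{6K},\qquad B=M\theta+K\omega_2.$$

Note that $\theta=\frac12$ for $K=1$ and $\theta>1$ for $K\ge2$.

Our examples are built from the $4n$-periodic $C^1$ wave

$$\varphi_n(t)=t\,(n-|t|/2),\qquad |t|\le2n,$$

where $n$ is a positive integer. It satisfies $\varphi_n(t+2n)=-\varphi_n(t)$ and $|\varphi_n'|\le n$, and its maximum is $\varphi_n(n)=n^2/2$. Away from its zeros, $\varphi_n''=-\operatorname{sign}\varphi_n$. Therefore $(a\varphi_n(k),a\varphi_n'(k))$ is the trajectory generated by the inputs $u=-a\operatorname{sign}\varphi_n(k+\frac12)$.

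## IV. Convergence Analysis

This section uses the two assumptions of [3].

**Assumption 1.** The communication graph is fixed, undirected and connected.

**Assumption 2.** There are $C_\alpha\ge0$ and $\lambda_\alpha\in(0,1)$ such that $|\alpha_i^k|\le C_\alpha\lambda_\alpha^k$.

### A. Single-Move Case

Let $K_c=1$. Collect $x^k_{i,1}$, $v^k_{i,1}$ and $u^k_{i,0}$ into vectors $X^k,V^k,U^k\in\mathbb R^N$, and put

$$Y^k=X^k+(\theta-\tfrac12)V^k.$$

Then $\mathbf m\cdot\mathbf x_i^k=MY_i^k$, so each UAV needs to transmit only the number $Y_i^k$. With $\Delta$ denoting the backward difference in $k$,

$$\Delta V^k=U^k,\qquad\Delta Y^k=V^{k-1}+\theta U^k-\alpha^k.\tag{3}$$

Let $P$ be the neighbor-averaging matrix and $L=I-P$. Under Assumption 1, $P$ is self-adjoint for $\langle y,y'\rangle=\sum_i|\mathcal N_i|y_iy_i'$, its spectrum lies in $[-1,1]$, and $\ker L$ consists of the constant vectors. Write $\|\cdot\|$ for the associated norm. The optimality conditions are

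$$M(Y^k-PY^{k-\ell})+K\omega_2V^k+\omega_3U^k+\eta^k+\nu^k=0,\tag{4}$$

where $\eta_i^k$ is normal to $[v_i^-,v_i^+]$ at $V_i^k$, and $\nu_i^k$ is normal to $[-a_i,a_i]$ at $U_i^k$.

**Theorem 1.** *Let Assumptions 1–2 hold and $K_c=1$. If $K=\ell=1$, assume also that $w_1h^2\le2w_2$. Then every fleet coordinates exponentially from every admissible initial state.*

*Proof.* *Step 1: the inputs tend to zero.* For $k\ge2$, we take the backward difference of (4) and pair it with $U^k$. Monotonicity of normal cones gives $\langle U^k,\Delta\eta^k\rangle\ge0$. Moreover,

$$U_i^k\Delta\nu_i^k\ge a_i\Delta|\nu_i^k|,\qquad 2\langle U^k,\Delta U^k\rangle=\Delta\|U^k\|^2+\|\Delta U^k\|^2,$$

$$2\langle U^k,LV^{k-1}\rangle=\Delta\langle V^k,LV^k\rangle-\langle U^k,LU^k\rangle.$$

By (3), $\Delta(Y^k-PY^{k-\ell})=W^k-\alpha^k+P\alpha^{k-\ell}$, where

$$W^k=\begin{cases}LV^{k-1}+\theta LU^k,&\ell=0,\\ LV^{k-1}+\theta U^k-(\theta-1)PU^{k-1},&\ell=1.\end{cases}$$

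Using $\theta\ge\frac12$, $0\preceq L\preceq2I$ and $2|\langle U^k,PU^{k-1}\rangle|\le\|U^k\|^2+\|U^{k-1}\|^2$, we get

$$\langle U^k,W^k\rangle\ge\tfrac12\Delta\big(\langle V^k,LV^k\rangle+\ell|\theta-1|\,\|U^k\|^2\big)+\ell\big(\theta-1-|\theta-1|\big)\|U^k\|^2.$$

Consequently, the nonnegative energy

$$E^k=\frac M2\langle V^k,LV^k\rangle+\frac{\ell M|\theta-1|+\omega_3}2\|U^k\|^2+\sum_i|\mathcal N_i|\,a_i|\nu_i^k|$$

satisfies

$$\Delta E^k\le-c_0\|U^k\|^2-\frac{\omega_3}2\|\Delta U^k\|^2+M\langle U^k,\alpha^k-P\alpha^{k-\ell}\rangle.$$

Here $c_0=\omega_2-\frac12$ if $K=\ell=1$, and $c_0=K\omega_2$ otherwise. By hypothesis $c_0\ge0$.

The last term is summable because $U^k$ is bounded. Hence $\Delta U^k\to0$. For each fixed $j\ge1$ we then have $jU^k=V^{k+j}-V^k+o(1)$. Since $V^k$ is bounded and $j$ is arbitrary, $U^k\to0$. In particular, $\nu^k=0$ for large $k$, and $\Delta Y^k=V^k+o(1)$.

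*Step 2: the fleet coordinates.* Put $\Phi^k=\frac12\langle Y^k,LY^k\rangle$. For large $k$, equation (4) reads

$$MLY^k=-\ell MP\Delta Y^k-K\omega_2V^k-\omega_3U^k-\eta^k.\tag{5}$$

We have $\Delta\Phi^k=\langle LY^k,\Delta Y^k\rangle-\frac12\langle\Delta Y^k,L\Delta Y^k\rangle$ and $\ell P+L/2\succeq0$. Also $\eta_i^kV_i^k\ge\min\{v_i^+,-v_i^-\}|\eta_i^k|$. Thus, for some $c>0$ and large $k$,

$$M\Delta\Phi^k\le-\langle\eta^k+K\omega_2V^k+\omega_3U^k,\Delta Y^k\rangle\le-c\big(\|\eta^k\|+\|V^k\|^2\big)+o(1).\tag{6}$$

By (5), $\sqrt{\Phi^k}\le C(\|\eta^k\|+\|V^k\|)+o(1)$. Hence, for each $\epsilon>0$, there is $c_\epsilon>0$ such that, for large $k$,

$$\Phi^k\ge\epsilon\quad\Longrightarrow\quad\Phi^k\le\Phi^{k-1}-c_\epsilon.$$

So $\Phi^k$ eventually falls below $\epsilon$ and stays there. Therefore $\Phi^k\to0$, and (6) gives $V^k\to0$.

*Step 3: the rate is exponential.* After finitely many steps no constraint is active. On an eigenvector of $P$ with eigenvalue $\mu$, equations (3)–(4) form a second-order linear system. Its characteristic polynomial is proportional to

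$$p(\zeta)=M(\zeta-\mu\zeta^{1-\ell})\big(1+\theta(\zeta-1)\big)+K\omega_2\zeta(\zeta-1)+\omega_3(\zeta-1)^2.$$

We have $p(1)=M(1-\mu)$ and $p(-1)>0$. Since $|\theta-1|\le\theta$, the leading coefficient exceeds $|p(0)|$. By Jury's criterion, both roots lie in the open unit disc when $\mu<1$. For $\mu=1$, one root lies in the open disc. The other equals $1$ and corresponds to a common translation of the virtual times. The forcing decays exponentially by Assumption 2, so $LX^k$ and $V^k$ decay exponentially. ∎

Prediction remains useful with a single move. As $\mu\to1$, the slow root of $p$ is

$$1-\frac{K(1-\mu)}{2\omega_2+\ell K}+O\big((1-\mu)^2\big),$$

so a longer horizon speeds up the slowest network modes.

The extra condition in Theorem 1 is necessary.

**Lemma 1.** *If $K=\ell=1$ and $w_1h^2>2w_2$, then two identical communicating UAVs can fail to coordinate, with $\alpha\equiv0$.*

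*Proof.* Take acceleration limit $a$ and rate limits $\pm a(n+2)$. Consider $x^k_{1,0}=-x^k_{2,0}=a\varphi_n(k)$, with the corresponding rates. For $0\le k<2n$, the derivative (1) of UAV 1 at $u_0=-a$ satisfies

$$g_0/a=\tfrac12\big(\varphi_n(k+1)+\varphi_n(k)\big)+\omega_2(n-k-1)-\omega_3.$$

This is concave in $k$. At both endpoints it is at least $(\frac12-\omega_2)n-\frac14-\omega_3$, which is positive for large $n$. So $u_0=-a$ is optimal. Symmetry gives the other half-period and the other UAV. Thus the periodic motion, started at $k=1$, is a closed-loop trajectory. ∎

### B. Original Problem

Now let $K_c\ge2$. This covers the algorithm of [3] for every $K\ge2$. We take $\alpha\equiv0$ and use a frame moving at unit rate:

$$y^k_{i,\tau}=x^k_{i,\tau}-(k+\tau).$$

In this frame, a plan and its reference are

$$\mathbf y=y_0\mathbf 1+(v_0-1)\mathbf t+\sum_\sigma u_\sigma\mathbf z^\sigma,\qquad\boldsymbol\rho_i^k=\sum_jP_{ij}\mathbf y_j^{k-\ell}-\ell\mathbf 1,$$

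and $\mathbf x-\mathbf r=\mathbf y-\boldsymbol\rho$.

We first study one UAV driven by a given sequence of references. Call it a *relay* if there are $\hat y_0\in\mathbb R$, $\hat{\mathbf y}\in\mathbb R^K$, $\epsilon_0>0$ and exponentially decaying matrices $G_0,G_1,\dots$ with the following property. If its state at step $1$ is $(y_0,v_0)=(\hat y_0+\xi,1)$, and $|\xi|,|\boldsymbol\rho^1|,\dots,|\boldsymbol\rho^k|\le\epsilon_0$, then

$$\mathbf y^k=\hat{\mathbf y}+\sum_{j=1}^kG_{k-j}\boldsymbol\rho^j+O(|\xi|),\tag{7}$$

uniformly in $k$. The *static gain* of the relay is $G=\sum_jG_j$. The same property holds after a common translation of $y_0$, $\mathbf y$ and $\boldsymbol\rho$.

The next lemma shows that the order in which a signal passes through two relays matters.

**Lemma 2.** *For every design with $K_c\ge2$, there are two relays whose static gains $G,G'$ satisfy*

$$\chi:=\mathbf m^T(GG'-G'G)\mathbf 1>0.$$

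*Proof.* Fix $j\in\{1,\dots,K_c-1\}$. Take rate limits $\pm1$ and a small acceleration limit $b$. At the state $(-D,1)$, with $\boldsymbol\rho=0$, consider the inputs

$$u_\sigma=0\ \ (\sigma<j),\qquad u_j=-b/2,\qquad u_\sigma=-b\ \ (j<\sigma<K_c).$$

Since $\mathbf z^\sigma\cdot\mathbf 1=(K-\sigma)^2/2$, we can choose $D=2\omega_2/(K-j)+O(b)$ so that $g_j=0$. Then (1) gives

$$g_\sigma=\omega_2\frac{(K-\sigma)(\sigma-j)}{K-j}+O(b).$$

For small $b$, therefore, $g_0<\dots<g_j=0$ and $g_\sigma>0$ for $j<\sigma<K_c$.

These inputs satisfy the optimality conditions. The constraints $v_\tau\le1$, $1\le\tau\le j$, have positive multipliers $g_\tau-g_{\tau-1}$. The constraints $u_\sigma\ge-b$, $j<\sigma<K_c$, have positive multipliers $g_\sigma$. All other inequality constraints on the inputs are inactive.

Under small changes of $y_0$ and $\boldsymbol\rho$, the active set persists and only $u_j$ changes, so as to keep $g_j=0$. In particular $u_0=0$, and the state stays fixed in the moving frame. This UAV is a memoryless relay, with gain

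$$G_{(j)}=\frac{\mathbf z^j(\mathbf z^j)^T}{H_j},\qquad H_j=|\mathbf z^j|^2+(K-j)\omega_2+\omega_3.$$

Direct summation gives

$$A_j:=\frac{\mathbf m\cdot\mathbf z^j}{\mathbf 1\cdot\mathbf z^j}=\frac{2K+j}3-\frac1{6(K-j)}.\tag{8}$$

*Case $K_c\ge3$.* For $G=G_{(2)}$ and $G'=G_{(1)}$,

$$\chi=\frac{(\mathbf z^1\cdot\mathbf z^2)(\mathbf 1\cdot\mathbf z^1)(\mathbf 1\cdot\mathbf z^2)}{H_1H_2}(A_2-A_1)>0.$$

*Case $K_c=2$.* Take $G=G_{(1)}$. The second relay will be a UAV whose limits are inactive. We first check that its feedback is stable.

Let $\Pi=\begin{pmatrix}\pi_1&\pi_2\\\pi_2&\pi_3\end{pmatrix}$ be the Hessian of an unconstrained cost-to-go, including the current state cost. Put $H=\pi_1/4+\pi_2+\pi_3+\omega_3$. At stage $2$,

$$\Pi=\sum_{l=0}^{K-2}\begin{pmatrix}1&l\\l&l^2+\omega_2\end{pmatrix},$$

which is positive definite with $\pi_2\ge0$. A Riccati step preserves both properties, since the new off-diagonal entry is $\big(\frac12\det\Pi+\omega_3(\pi_1+\pi_2)\big)/H$. With $\Pi$ now denoting the stage-$1$ Hessian, $u_0$ equals $-k_1y_0-k_2v_0$ plus an affine function of $\boldsymbol\rho$, where

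$$k_1=\frac{\pi_1/2+\pi_2}H,\qquad k_2=\frac{\pi_1/2+3\pi_2/2+\pi_3}H.$$

These gains satisfy $k_1>0$ and $k_1/2<k_2<2$, which are Jury's conditions for the closed loop. Since $k_1>0$, some state $(\hat y_0,1)$ has $u_0=0$ when $\boldsymbol\rho=0$. Choose the limits large enough to be inactive near this equilibrium. The UAV is then a relay, with some static gain $G'$. Translation invariance gives $G'\mathbf 1=\mathbf 1$.

Every steady state has $v_0=1$ and $u_0=0$. Hence $\mathbf F:=G'\mathbf z^1-\mathbf z^1$ has the form $\xi\mathbf 1+(u-1)\mathbf z^1$, where $u$ is the change of $u_1$. The equations $g_0=g_1=0$ yield

$$\mathbf m\cdot\mathbf F=-(K-1)\omega_2u,\qquad\mathbf z^1\cdot\mathbf F=-\big((K-1)\omega_2+\omega_3\big)u.$$

Also $\chi=-(\mathbf 1\cdot\mathbf z^1)(\mathbf m\cdot\mathbf F)/H_1$.

Suppose that $\chi=0$. Then $u=0$, so $\xi\mathbf 1-\mathbf z^1$ is orthogonal to both $\mathbf m$ and $\mathbf z^1$. This gives $\xi=A_1(K-1)^2/K^2=A_1-1$, and hence $A_1=K^2/(2K-1)\le2K/3$. That contradicts (8). Thus $\chi\ne0$, and exchanging the two relays if necessary makes $\chi>0$. ∎

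**Theorem 2.** *Fix any design with $K_c\ge2$, and let $\alpha\equiv0$. There are a fleet, a simple graph satisfying Assumption 1, admissible initial rates, and a nonempty open set of initial virtual times for which the following hold:*

1. *For some $\bar v>0$, the sequence $\delta_i(t_k)-\bar vt_k$ is bounded for every $i$.*
2. *For some pair $i,j$, the sequence $\delta_i(t_k)-\delta_j(t_k)$, $k\ge1$, is periodic and nonconstant.*

*In particular, both synchronization and pace keeping fail.*

*Proof.* Fix the relays of Lemma 2. Primes on relay data refer to the second one. Choose $\lambda\in(0,1)$ such that $G_j,G_j'=O(\lambda^j)$. Let $\varepsilon$ be the reciprocal of a large integer. All implied constants depend only on the design and the two relays.

*Step 1: the network.* For $s\in\{1,2\}$ and $p\in\mathbb Z_8$, introduce three classes of UAVs: *oscillators* $O_{s,p}$, relays $R_{s,p}$ of the first type, and relays $R'_{s,p}$ of the second type. Join the classes with the following symmetric weights.

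| Pair of classes | Weight |
|---|---|
| $O_{s,p}$ and $O_{s,p+s}$ | $1$ |
| $O_{1,p}$ and each of $O_{2,p}$, $O_{2,p+4}$ | $1$ |
| $O_{s,p}$ and each of $R_{s,p}$, $R'_{s,p}$ | $\varepsilon+\varepsilon^2$ |
| $O_{s,p+2s}$ and each of $R_{s,p}$, $R'_{s,p}$ | $\varepsilon-\varepsilon^2$ |
| $R_{s,p}$ and $R'_{s,p+s}$ | $2\varepsilon^2/s$ |

To obtain an unweighted graph, index each class by $\mathbb Z_Q$, where $Q=\varepsilon^{-2}$. For a pair of classes with weight $w$, the number $Qw$ is an integer not exceeding $Q$. Join their members $i$ and $j$ when $i+j\bmod Q$ lies in $\{0,\dots,Qw-1\}$. The resulting graph is simple, undirected and connected, and each UAV averages over neighboring classes in proportion to the listed weights.

The total weight at an oscillator is $d=4+4\varepsilon$. Put $\kappa=\kappa_s=\varepsilon/(s+\varepsilon)$. A relay gives averaging weight $\kappa$ to its partner relay class. Its two oscillator classes receive averaging weights with sum $1-\kappa$ and difference $s\kappa$.

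*Step 2: the limits and the initial state.* For small $\varepsilon$, the equations

$$\mathbf b_s=\hat{\mathbf y}-\ell\mathbf 1+\kappa G\mathbf b_s',\qquad\mathbf b_s'=\hat{\mathbf y}'-\ell\mathbf 1+\kappa G'\mathbf b_s\tag{9}$$

have a unique solution, which is $O(1)$. Define

$$\Gamma_s=K\omega_2+\ell M-\frac{2\varepsilon}d\,\mathbf m\cdot(\mathbf b_s+\mathbf b_s').$$

Let $n$ be the least even integer with $n\ge4B/(\chi\varepsilon^4)$, and set

$$c_1=0,\qquad c_2=\frac{d\,\Gamma_1}{2M},\qquad a=\frac{d\,(\Gamma_1+\Gamma_2)}{Mn^2}.\tag{10}$$

As $\varepsilon\to0$, the product $an^2$ tends to a positive constant. Give the oscillators rate limits $\pm2$ and acceleration limit $a$.

Put $n_s=sn$ and define

$$\psi_{s,p}(t)=a\,\varphi_{n_s}\big(t+pn+(2-s)n+n/2\big).$$

These waves are $O(1)$, their derivatives are $O(1/n)$, and all their zeros lie in $n/2+n\mathbb Z$. They satisfy

$$\psi_{s,p+2s}=-\psi_{s,p}.\tag{11}$$

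Moreover, $\psi_{1,p}=\psi_{1,p+4}$ attains its maximum $an^2/2$ at every zero of $\psi_{2,p}$.

Give each UAV its own arbitrary offset $\xi\in(-a,a)$. At step $1$, start the members of $R_{s,p}$ at $(c_s-\ell+\hat y_0+\xi,1)$, and the members of $R'_{s,p}$ analogously. Start the members of $O_{s,p}$ so that

$$y_0^k=c_s+\psi_{s,p}(k)+\xi,\qquad v_0^k=1+\psi_{s,p}'(k)\tag{12}$$

holds at $k=1$. Propagating one step backward with zero input gives the initial state. The offsets sweep out an open set of initial virtual times.

We prove (12) for all $k$ by induction. Suppose it holds through step $k$. The oscillator plans for $0\le j\le k$ then satisfy

$$\mathbf y^j=\big(c_s+\psi_{s,p}(j)\big)\mathbf 1+\psi'_{s,p}(j)\,\mathbf t+O(a).\tag{13}$$

Their planned rates are $1+O(1/n)$, so their rate limits are inactive.

*Step 3: the relay plans.* Fix $s$ and omit it from the subscripts of the waves. Define $\mathbf f_p(t)$ and $\tilde{\mathbf f}_p(t)$ by

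$$\mathbf f_p=\kappa G(s\psi_p\mathbf 1+\tilde{\mathbf f}_{p+s}),\qquad\tilde{\mathbf f}_p=\kappa G'(s\psi_p\mathbf 1+\mathbf f_{p-s}).\tag{14}$$

Explicitly,

$$\begin{aligned}\mathbf f_p&=s\kappa(I-\kappa^2GG')^{-1}(\psi_pG+\kappa\psi_{p+s}GG')\mathbf 1,\\ \tilde{\mathbf f}_p&=s\kappa(I-\kappa^2G'G)^{-1}(\psi_pG'+\kappa\psi_{p-s}G'G)\mathbf 1.\end{aligned}$$

Both functions are $O(\varepsilon)$, have Lipschitz constant $O(\varepsilon/n)$, and change sign under $p\mapsto p+2s$. Since $\psi_{p-s}=-\psi_{p+s}$,

$$\mathbf m\cdot(\mathbf f_p+\tilde{\mathbf f}_p)=O(\varepsilon)\psi_p+s\kappa^2\big(\chi+O(\varepsilon^2)\big)\psi_{p+s}.\tag{15}$$

We compare the step-$j$ plans in $R_{s,p}$ with $c_s\mathbf 1+\mathbf b_s+\mathbf f_p(j)$, and those in $R'_{s,p}$ with $c_s\mathbf 1+\mathbf b'_s+\tilde{\mathbf f}_p(j)$. Let $e_j$ be the largest error over all relays. Then $e_0=O(1)$. We claim that

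$$e_j=O\big(\varepsilon(1/n+\lambda^{j/2})\big),\qquad1\le j\le k.\tag{16}$$

By (11), (13) and $a=O(\varepsilon/n)$, a member of $R_{s,p}$ has reference

$$\boldsymbol\rho^j=(c_s-\ell)\mathbf 1+\kappa\mathbf q(j)+O(\varepsilon/n+\varepsilon e_{j-\ell}),\qquad\mathbf q=s\psi_p\mathbf 1+\mathbf b_s'+\tilde{\mathbf f}_{p+s}.$$

Suppose that $e_1,\dots,e_{j-1}\le1$. The relay states at step $j$ are then $O(1)$, and the input limits give $e_j=O(1)$. Thus, for either value of $\ell$, all references through step $j$ are within $O(\varepsilon)$ of $(c_s-\ell)\mathbf 1$, and (7) applies.

The function $\mathbf q$ is $O(1)$ with Lipschitz constant $O(1/n)$, so

$$\sum_{i=1}^jG_{j-i}\mathbf q(i)=G\mathbf q(j)+O(1/n+\lambda^j).$$

The same computation applies to the second relay type. Using (9) and (14), we obtain

$$e_j\le C\varepsilon\Big(\frac1n+\lambda^j+\sum_{i=1}^j\lambda^{j-i}e_{i-\ell}\Big),$$

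and likewise at all earlier steps. Hence $S=\max_{1\le i\le j}e_i/(1/n+\lambda^{i/2})$ satisfies $S\le C'\varepsilon(1+S)$, with $C'$ independent of $j$. For small $\varepsilon$ we get $S\le2C'\varepsilon$, and in particular $e_j\le1$. This proves (16).

*Step 4: the oscillator inputs.* Consider a member of $O_{s,p}$. Let $t_0$ be a zero of $\psi_p$ nearest to $k$, and put $t=k-t_0$. Thus $t$ is an integer with $|t|\le n_s$. We compute $g_0$ from (1), term by term.

- Its own plan and rates contribute $M(c_s+\psi_p)+(M/2+B)\psi_p'+K\omega_2+O(a)$, with the waves evaluated at $k$.
- The waves of the neighbors $O_{s,p\pm s}$ cancel by (11).
- If $s=1$, the waves of the neighbors $O_{2,p}$ and $O_{2,p+4}$ also cancel. In this case put $Z=0$.
- If $s=2$, the waves of $O_{1,p}$ and $O_{1,p+4}$ contribute $-Man^2/d+Z+O(a(1+|t|))$, where
$$Z=\frac{2M}d\Big(\frac{an^2}2-\psi_{1,p}(k)\Big)\in\Big[0,\frac{Mat^2}4\Big].$$
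Here we used that $\psi_{1,p}$ is maximal at $t_0$ and has an $a$-Lipschitz derivative.
- By (16), the nonconstant parts of the relay plans contribute
$$-\frac{2\varepsilon^2}d\,\mathbf m\cdot(\mathbf f_p+\tilde{\mathbf f}_p)+O(\varepsilon^2/n+\varepsilon\lambda^{k/2}).$$
By (15) and the choice of $n$, the coefficient of $\psi_{p+s}$ in this expression is
$$-\frac{\chi\varepsilon^4}{2s}(1+O(\varepsilon))=-\frac{2B}{n_s}(1+O(\varepsilon)).$$

The constant terms, including $\ell M$ from the lag, add up to

$$\frac{2M}d(c_1-c_2)+\Gamma_1\quad(s=1),\qquad\frac{2M}d(c_2-c_1)-\frac{Man^2}d+\Gamma_2\quad(s=2).$$

Both vanish exactly by (10). Therefore

$$g_0=M\psi_p+\Big(\frac M2+B\Big)\psi_p'-\frac{2B}{n_s}\psi_{p+s}+Z+O\Big(\frac{\varepsilon(1+|t|)}n+\varepsilon\lambda^{k/2}\Big).\tag{17}$$

The last error term is absorbed by the one before it. Indeed, if $k\le n/4$, then $|t|\ge n/4$. If $k>n/4$, then $\lambda^{k/2}=O(1/n)$.

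Let $\varsigma=\operatorname{sign}\psi_p'(t_0)$. The formula for $\varphi_{n_s}$ gives

$$\varsigma\psi_p=at\Big(n_s-\frac{|t|}2\Big),\qquad\varsigma\psi_p'=a(n_s-|t|),\qquad\varsigma\psi_{p+s}=\frac a2(n_s^2-t^2).$$

When these are substituted in (17), the leading terms containing $B$ cancel. In other words, the relays cancel the damping. We obtain

$$\left|\frac{\varsigma g_0}{Man_s}-\Big(t+\frac12\Big)\right|\le\frac{3t^2}{4n_s}+C\varepsilon(1+|t|).$$

For integers $|t|\le n_s$, we have $t^2\le(n_s+1)|t+\frac12|$ and $1+|t|\le4|t+\frac12|$. For small $\varepsilon$, independently of $k$, the right-hand side is therefore smaller than $|t+\frac12|$. It follows that

$$\operatorname{sign}g_0=\varsigma\operatorname{sign}(t+\tfrac12)=\operatorname{sign}\psi_p(k+\tfrac12).$$

By (2), $u_0=-a\operatorname{sign}\psi_p(k+\frac12)$. This proves (12) at step $k+1$ and completes the induction.

By (12) and (16), all positions remain bounded in the moving frame, which gives the first assertion. The difference between a member of $O_{1,0}$ and a member of $O_{1,2}$ is $2\psi_{1,0}(k)$ plus a constant, which gives the second. ∎

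Multiplying all states and limits by a positive constant preserves closed-loop trajectories, and so does a common translation of the virtual times. The example can therefore be arranged to have $\dot\gamma_{i,\min}>0$ and $\gamma_i(0)\ge0$.

We can now state the classification.

**Theorem 3.** *For any design, the following are equivalent.*

1. *With $\alpha\equiv0$, every fleet coordinates on every graph satisfying Assumption 1, from every admissible initial state.*
2. *The same holds, exponentially, for all corrections satisfying Assumption 2.*
3. *$K_c=1$, and at least one of $K\ge2$, $\ell=0$ and $w_1h^2\le2w_2$ holds.*

*In particular, the algorithm of [3] is universally convergent if and only if $K=1$ and $w_1h^2\le2w_2$. Its exact Nash version is universally convergent if and only if $K=1$.*

*Proof.* Theorem 1 shows that 3 implies 2, and 2 clearly implies 1. If 3 fails, then Theorem 2 or Lemma 1 shows that 1 fails. ∎

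## V. Time-Varying Networks

When the graph switches, any guarantee must involve the vehicle limits.

**Theorem 4.** *Fix any design, and let $n\ge K$ be an integer with*

$$\frac{n^2}4>4Kn+\frac{4\omega_2n}K+\frac{2\omega_3}{K^2}.\tag{18}$$

*Consider four identical UAVs with symmetric rate limits and $T_b>(n+K)h$, and let $\alpha\equiv0$. They fail to coordinate from some admissible initial state on a network that alternates between two undirected four-cycles every $n$ steps.*

*Proof.* Let $a$ be the normalized acceleration limit. For $p\in\mathbb Z_4$, consider $x^k_{p,0}=a\varphi_n(k+pn)$, with the corresponding rates. Let $S_k$ consist of the two indices with $\varphi_n(k+pn+\frac12)>0$. At step $k$, use the complete bipartite graph between $S_k$ and its complement. These graphs alternate as stated.

For $0\le t\le n$,

$$\varphi_n(t)+\varphi_n(t+n)=n^2/2+t(n-t)\ge n^2/2.$$

Thus each UAV in $S_k$ leads the average of its neighbors by at least $an^2/4$.

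Each entry of a feasible plan is within $\frac32aKn$ of the vehicle's current position. Each entry of its previous plan is within $\frac52aKn$ of that position. Planned rates have modulus at most $a(n+K)\le2an$, and the rate limits are inactive because $T_b>(n+K)h$. For $p\in S_k$, equation (1) gives

$$g_0\ge aM\Big(\frac{n^2}4-4Kn-\frac{4\omega_2n}K-\frac{2\omega_3}{K^2}\Big)>0.$$

The signs are reversed outside $S_k$. By (2), the periodic motion is a closed-loop trajectory. ∎

For the positive result we allow directed links. An isolated UAV uses its own previous plan, that is, $\mathcal N_{i,k}=\{i\}$.

**Assumption 3.** There is an integer $J$ such that the union of the graphs over any $J$ consecutive steps has a vertex from which information can reach every other vertex.

We use the following standard result [16]. Suppose that stochastic matrices $A_k$ have positive diagonals, that their nonzero entries are uniformly bounded below, and that their graphs satisfy Assumption 3. Then there are $C$ and $\lambda<1$ such that

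$$\operatorname{osc}(A_k\cdots A_{j+1}z)\le C\lambda^{k-j}\operatorname{osc}z\qquad\text{for all }z\text{ and }k>j,\tag{19}$$

where $\operatorname{osc}z=\max_iz_i-\min_iz_i$.

**Theorem 5.** *Let Assumptions 2–3 hold, let $K_c=\ell=1$, and suppose that*

$$(K-2)h\ge\max\Big\{\frac32T_b,\ \sqrt{\frac{3w_3}{2w_2}}\Big\}.\tag{20}$$

*Then the fleet coordinates exponentially from every admissible initial state.*

*Proof.* Since $\theta-1>\frac23(K-2)$, condition (20) implies

$$\theta>1,\qquad\theta a_i>|v_i^\pm|,\qquad\beta:=\frac{(\theta-1)K\omega_2-\omega_3}\theta>0.$$

Fix $i$ and $k$. Let $(x,v)=(X_i^{k-1}-\alpha_i^k,V_i^{k-1})$ and $y=x+(\theta-\frac12)v$. Let $\rho$ be the average of $Y_j^{k-1}$ over $\mathcal N_{i,k}$. Then $Y_i^k=y+v+\theta u$, and

$$g_0(u)=M(y+v+\theta u-\rho)+K\omega_2(v+u)+\omega_3u$$

has slope $H=M\theta+K\omega_2+\omega_3$.

The input $u^\circ=-v/\theta$ lies in the interior of the feasible interval. Its distance from the endpoints is bounded below uniformly in $v\in[v_i^-,v_i^+]$. Also $g_0(u^\circ)=M(y-\rho)+\beta v$.

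The optimal input is the projection of $u^\circ-g_0(u^\circ)/H$ onto the feasible interval. It therefore equals $u^\circ-s\,g_0(u^\circ)/H$ for some $s\in(0,1]$, where we take $s=1$ if the projection has no effect. Substitution gives

$$Y_i^k=y+\frac{s\theta}H\Big(M(\rho-y)+\frac\beta{\theta-\frac12}(x-y)\Big),\qquad X_i^k=\Big(1-\frac1\theta\Big)x+\frac{y+Y_i^k}{2\theta}.$$

Because $\theta\beta/(\theta-\frac12)<K\omega_2$, both expressions are convex combinations of $x$, $y$ and $\rho$ with positive coefficients. Thus $z^k=(X^k,Y^k)$ satisfies

$$z^k=A_kz^{k-1}+O(\lambda_\alpha^k),$$

where the matrices $A_k$ are stochastic and have positive diagonals.

It follows that $z^k$ is bounded. Hence $g_0(u^\circ)$ is bounded, and $s$ is bounded away from zero. The nonzero entries of $A_k$ are therefore uniformly bounded below.

The graph of $A_k$ links $X_i$ and $Y_i$ in both directions and contains the communication graph on the $Y$-vertices. So it satisfies Assumption 3. By (19) and Assumption 2, $\operatorname{osc}z^k$ decays exponentially. This bounds both $X_i^k-X_j^k$ and $V^k=(Y^k-X^k)/(\theta-\frac12)$. ∎

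The dependence on $T_b$ in (20) has the right order. Suppose that $Kh\ge\max\{(w_2/w_1)^{1/2},(w_3/w_1)^{1/4}\}$. Then $n=33K$ satisfies (18), so four identical UAVs with symmetric rate limits can fail whenever $Kh<T_b/34$.

## VI. Conclusion and Future Work

We classified the designs for which DMPC time coordination succeeds for every fleet on every fixed connected undirected network. What decides the question is the number of optimized moves. Two or more moves always admit a counterexample. One move suffices for every prediction horizon $K\ge2$, and under (20) it also suffices on uniformly jointly rooted directed networks. Any global guarantee for the original algorithm with $K\ge2$ must therefore restrict the fleet or the network.

The fleet in Theorem 2 is large, and some of its vehicles have very small acceleration limits. Its initial rates are prescribed, and we do not claim that its motion is attracting. It remains open whether the original algorithm can fail on a fixed connected undirected network with identical vehicles and $K\ge2$, and whether failure can occur on an open set of full initial states.
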